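\documentclass[11pt]{article}
\usepackage{times,fullpage,natbib,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\lexp}{\ell_{\mathsf{exp}}}
\newcommand{\llog}{\ell_{\mathsf{log}}}
\newcommand{\Lin}{\mathsf{Lin}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Nearly Minimax Optimal Burn-in for Logistic Regression\\ via Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
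We ask how many evaluations of the risk and its gradient are needed to make the risk of logistic regression arbitrarily small, given $n$ linearly separable examples in $\R^d$ with margin $\gamma$. \citet{zhang2025} obtained a burn-in of $1/\gamma^2$ steps for gradient descent (GD) with large, adaptive stepsizes. We give a deterministic first-order method whose burn-in is $\tO(\gamma^{-2/3})$, for both the exponential and the logistic loss. This rate was previously known only for methods that can multiply the data matrix by arbitrary vectors. Our method also goes below this rate when the data allow it. If the Kolmogorov widths of the data decay as $k^{-\alpha}$, its burn-in is $\tO(\gamma^{-2/(3+2\alpha)})$. It needs to know neither $\gamma$ nor $\alpha$.

Up to logarithmic factors, the method is \emph{minimax optimal} among first-order batch methods for every sequence of widths. In particular, for the exponential loss the minimax step complexity is $\min\{n,\,d,\,(\ln(en)/\gamma)^{2/3},\,1/\gamma^2\}$, up to factors polylogarithmic in $1/\gamma$ and $\ln n$.

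Finally, we show that GD itself can beat $1/\gamma^2$. For the exponential loss, suitable scalar stepsizes make the risk of the last iterate arbitrarily small within $O(\ln^{0.441}(en)/\gamma^{1.761})$ steps.
\end{abstract}

\section{Introduction}

First-order methods see an objective $\Loss$ only through its values and gradients. The basic example is \emph{gradient descent} (GD),
\begin{equation}\label{eq:gd}\tag{GD}
w_{t+1}:=w_t-\eta_t\nabla\Loss(w_t),\qquad t\ge0 .
\end{equation}
For most objectives, higher accuracy costs more steps. Classification with linearly separable data is an exception. \citet{zhang2025} showed that GD with large, risk-adaptive stepsizes reaches \emph{any} prescribed risk after a burn-in of $1/\gamma^2$ steps, where $\gamma$ is the margin. The length of the burn-in is therefore the whole cost of the problem.

They also proved that no first-order batch method can do better in terms of $\gamma$ alone. Their hard dataset, however, has $2^{\Omega(1/\gamma^2)}$ examples. For a dataset of polynomial size, their best lower bound is $\Omega(\gamma^{-2/3})$, while momentum methods find a separator in $\tO(1/\gamma)$ steps. They asked for the correct dependence on the margin and the sample size together.

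\subsection{Our results}

We minimize the risk
\begin{equation}\label{eq:risk}
\Loss(w):=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top w),\qquad
\ell\in\{\lexp,\llog\},
\end{equation}
where $\lexp(z)=e^{-z}$ and $\llog(z)=\ln(1+e^{-z})$. Our only assumption is that of \citet{novikoff1962}.

\begin{assumption}[Linear separability]\label{as:data}
The labels lie in $\{\pm1\}$, and the vectors $a_i:=y_ix_i\in\R^d$ have norm at most $1$. Some unit vector $w^*$ satisfies $\ip{a_i}{w^*}\ge\gamma>0$ for all $i$.
\end{assumption}

A \emph{step} is one evaluation of $(\Loss,\nabla\Loss)$. Evaluations made during a line search count as steps. The letter $C$ denotes numerical constants, and $\tO$ hides factors polylogarithmic in $n$ and $1/\gamma$.

\paragraph{A shorter burn-in.}
Theorem~\ref{thm:main} gives a first-order batch method that reaches an arbitrarily small risk in $\tO(\gamma^{-2/3})$ steps. The bound improves further when the examples lie near low-dimensional subspaces. The main observation is that the gradients met along a suitable descent path lie much closer to a low-dimensional subspace than the examples do. A cutting-plane rule for the search direction turns this into a step bound.

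\paragraph{Minimax lower bounds.}
Theorem~\ref{thm:lower} matches the upper bound up to logarithmic factors, for every sample size, dimension, margin and sequence of widths. Up to those factors, this answers the question of \citet{zhang2025}.

\paragraph{GD with scalar stepsizes.}
The method of Theorem~\ref{thm:main} stores past gradients. Theorem~\ref{thm:gd} shows that, for the exponential loss, stepsizes alone already lower the exponent of $1/\gamma$ from $2$ to $1.761$, at the price of a power of $\ln n$.

\subsection{Related works}

\paragraph{Large stepsizes.}
\citet{wu2024} showed that a large constant stepsize accelerates GD on separable logistic regression. The length of its unstable phase has since been studied by \citet{crawshaw2026}, \citet{gong2026} and \citet{wen2026}. \citet{musat2026} showed that a sufficiently large constant stepsize gives arbitrarily small risk in $O(n/\gamma^2)$ steps. Risk-adaptive stepsizes were analyzed in the stable regime by \citet{ji2021}, and beyond it by \citet{zhang2025}. \citet{tyurin2024} identified the large-stepsize limit of GD as a batch Perceptron, and gave a normalized version that finds a separator in $1/\gamma^2$ steps.

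\paragraph{Accelerated Perceptrons and matrix games.}
Momentum finds a separator in $O(\sqrt{\ln n}/\gamma)$ steps \citep{soheili2012,wang2023}. More is possible if a method may compute $Aw$ and $A^\top p$ for arbitrary $w$ and $p$, where $A$ has rows $a_i^\top$. In that model, \citet{karmarkar2025,karmarkar2026} reduced the number of products to $\tO(\gamma^{-7/9})$ and then to $\tO(\gamma^{-2/3})$, nearly matching the lower bound of \citet{kornowski2024}. These are the closest results to ours. Two ideas in our analysis have precursors there: splitting a reweighted data matrix into a low-rank part and a small remainder, and charging changes of the weights to optimization progress over dyadic time intervals.

\paragraph{Cutting planes.}
Our search direction comes from a regularized form of the inscribed ellipsoid method \citep{tarasov1988}, and Lemma~\ref{lem:cut} adapts the analysis of that method. The regularized program uses the Gaussian relative entropy and the constraints of confidence-weighted learning \citep{crammer2008}. Searching along a direction that separates all earlier gradients goes back to \citet{wolfe1975}.

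\paragraph{Stepsize schedules.}
Theorem~\ref{thm:gd} uses the silver stepsizes of \citet{altschuler2025}, through an inequality from the composition theory of \citet{zhangjiang2024} and \citet{grimmer2024}. On an objective unbounded from below, the gradients of GD with small stepsizes approach the gradient of minimum norm \citep{ji2021,hirai2024}. \citet{sakabe2026} studied this convergence under momentum. We use it to shorten a Perceptron phase.

\section{Logistic Regression}

This section states the method and its guarantee, compares it with earlier bounds, and gives the proof.

\subsection{Convergence with adaptive directions and stepsizes}\label{sec:method}

Define
\[
G(w):=\frac1n\sum_{i=1}^n|\ell'(a_i^\top w)|,\qquad
p_i(w):=\frac{|\ell'(a_i^\top w)|}{nG(w)},\qquad
g(w):=\sum_{i=1}^np_i(w)a_i=-\frac{\nabla\Loss(w)}{G(w)}.
\]
Since $p(w)$ is a probability vector,
\begin{equation}\label{eq:g}
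\|g(w)\|\le1\quad\text{and}\quad\ip{g(w)}{w^*}\ge\gamma\qquad\text{for all }w.
\end{equation}
Write $\|g\|_\Sigma:=(g^\top\Sigma g)^{1/2}$ and $\theta:=1/(6\ln(en))$. For $t\ge1$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero, and let $\pi(0):=0$.

\paragraph{The method.}
Start from $w_0=0$. Round $t=0,1,\dots$ has three parts.
\begin{enumerate}[leftmargin=*]
\item \emph{Direction.} Let $(v_t,\Sigma_t)$ minimize
\begin{equation}\label{eq:program}
\Phi(v,\Sigma):=\|v\|^2+\tr(\Sigma-I)-\ln\det\Sigma
\end{equation}
over $v\in\R^d$ and $\Sigma\succ0$, subject to $\|g_j\|_\Sigma\le\ip{g_j}{v}$ for all $j<t$.

\item \emph{Stepsize.} For a stepsize $s\ge0$, put $g=g(w_t+sv_t)$. Call $s$ \emph{short} if $\ip{g}{v_t}>\frac14\|g\|_{\Sigma_t}$, and \emph{long} if $s>0$ and $\ip{g}{v_t}<0$. Try $s=0,1,2,4,\dots$ until $s$ is not short. If it is long, bisect between the last two trials, keeping a short left end and a long right end, until a midpoint $s$ is neither. Set $z_t:=w_t+sv_t$ and $g_t:=g(z_t)$.

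\item \emph{Averaging.} Let $w_{t+1}$ be a point of least risk among $z_t$, $\ \frac12(z_t+z_{\pi(t)})$ and $(1-\theta)z_t$.
\end{enumerate}
The method stops as soon as it evaluates a point $\hat w$ with $\Loss(\hat w)\le\ell(1)/n$.

The constraints and tests are unchanged when $g$ is multiplied by a positive number. They can therefore be evaluated with $-\nabla\Loss$ in place of $g$.

The first part uses no evaluations. By \eqref{eq:g}, the pair $(w^*/\gamma,I)$ is feasible for it. In the variables $(v,\Sigma^{1/2})$ the constraints are convex, and the objective is strictly convex with compact sublevel sets. So the minimizer exists and is unique, and hence is invariant under every orthogonal map fixing $g_0,\dots,g_{t-1}$. It follows that $v_t$ lies in the span of these vectors and that $\Sigma_t$ is the identity on its orthogonal complement. Thus the convex program has $O(t^2)$ variables, and every point the method evaluates is a linear combination of earlier gradients.

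Our bound depends on the \emph{Kolmogorov widths} of the data,
\[
\omega_k:=\min_{\dim E\le k}\ \max_{i\le n}\ \dist(x_i,E),
\]
where $E$ ranges over linear subspaces. They are nonincreasing, are at most $1$, and vanish for $k\ge\min\{n,d\}$. Set
\begin{equation}\label{eq:kstar}
k_*:=\min\Big\{k\ge1:\ \omega_k\min\Big\{1,\frac Bk\Big\}\le\gamma\sqrt k\Big\},
\qquad
B:=\begin{cases}\ln(en)&\ell=\lexp,\\ \ln^2(en)&\ell=\llog.\end{cases}
\end{equation}

\begin{theorem}[A first-order method with a short burn-in]\label{thm:main}
Under Assumption~\ref{as:data}, the method stops within
\[
C\,k_*\,Q\,\ln^{7/3}(e/\gamma)
\]
steps, where $Q:=\ln(eB/\gamma)$ for $\lexp$ and $Q:=\ln(en/\gamma)$ for $\llog$. Its output satisfies
\[
\Loss(\eta\hat w)\le\exp(-\eta)\qquad\text{for every }\eta>0 .
\]
For every dataset,
\[
k_*\le\min\big\{n,\ d,\ \lceil(B/\gamma)^{2/3}\rceil,\ \lceil1/\gamma^2\rceil\big\}.
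\]
If $\omega_k\le k^{-\alpha}$ for some $\alpha\ge0$ and all $k\ge1$, then $k_*\le\lceil(B/\gamma)^{2/(3+2\alpha)}\rceil$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The number of steps does not depend on the target risk, and one run serves every target.

\paragraph{Benefits of decaying widths.}
Polynomial decay arises naturally for feature maps. If $x_i=\varphi(\zeta_i)$ for a Lipschitz map $\varphi$ on $[0,1]^m$, then the span of the images of a grid gives $\omega_k=O(k^{-1/m})$, with a constant depending on $m$ and the Lipschitz constant. The method gains from such structure without being told about it.

\subsection{Comparisons with Prior Results}

Table~\ref{tab} collects the dimension-free bounds. A method that finds a separator is included, since scaling up its output makes the risk arbitrarily small.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
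\caption{Steps needed to reach an arbitrarily small risk.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
method & access to the data & steps\\\hline
GD, large constant stepsize \citep{musat2026} & gradients, $\llog$ & $O(n/\gamma^2)$\\\hline
GD, risk-adaptive stepsizes \citep{zhang2025} & gradients, $\lexp$ & $1/\gamma^2$\\\hline
\textbf{GD (Theorem~\ref{thm:gd})} & gradients, $\lexp$ & $\tO(\gamma^{-1.761})$\\\hline
momentum \citep{wang2023} & gradients, $\lexp$ & $O(\sqrt{\ln n}/\gamma)$\\\hline
\citet{karmarkar2026} & matrix--vector products & $\tO(\gamma^{-2/3})$\\\hline
\textbf{Theorem~\ref{thm:main}} & gradients, both losses & $\tO(\gamma^{-2/3})$\\\hline
\textbf{Theorem~\ref{thm:main}, with $\omega_k\le k^{-\alpha}$} & gradients, both losses & $\tO(\gamma^{-2/(3+2\alpha)})$\\\hline
\end{tabular}
\end{table}

\paragraph{Risk-adaptive stepsizes.}
The result we improve concerns the stepsizes
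\begin{equation}\label{eq:adaptive}
\eta_t=\eta\cdot(-\ell^{-1})'(\Loss(w_t))
\end{equation}
and the average $\overline w_t$ of $w_0,\dots,w_t$.

\begin{proposition}[Theorem 2.1 in \citealp{zhang2025}, exponential loss]
Under Assumption~\ref{as:data} with $\ell=\lexp$, run \eqref{eq:gd} from $w_0=0$ with stepsizes \eqref{eq:adaptive}. Then $\Loss(\overline w_t)\le\exp(-\gamma^2\eta/4)$ whenever $\eta>0$ and $t\ge1/\gamma^2$.
\end{proposition}

A sharper analysis of these stepsizes cannot shorten the burn-in, even for five examples.

\begin{proposition}[Limits of risk-adaptive stepsizes]\label{prop:limits}
Run \eqref{eq:gd} from $w_0=0$ with stepsizes \eqref{eq:adaptive}. In each case below there is a dataset in $\R^2$ satisfying Assumption~\ref{as:data} on which $\Loss(w_t)$ and $\Loss(\overline w_t)$ tend to infinity as $\eta\to\infty$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\ell=\lexp$, $n=5$, $\gamma\le1/2$ and $1\le t\le1/(14\gamma^2)$;
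\item $\ell=\llog$, $\gamma=1/2$ and $1\le t<(n-1)/2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. \citet{zhang2025} state their theorem for the logistic loss as well, and part (b) with $n=10$ and $t=4$ shows that this case fails as stated. Their proof uses convexity of $-\ell^{-1}\circ\Loss$, which holds for $\lexp$ but can fail for the averaged logistic risk. The slow behavior in part (b) is that of the batch Perceptron studied by \citet{tyurin2024}.

Normalized gradient steps do give an $O(1/\gamma^2)$ burn-in for both losses (Lemma~\ref{lem:ngd}). Running them alongside our method caps the bound of Theorem~\ref{thm:main} at $O(1/\gamma^2)$, with no logarithmic factor.

\paragraph{Matrix--vector methods.}
One step in our sense costs one product with $A$ and one with $A^\top$. Hence Theorem~\ref{thm:main} implies the $\tO(\gamma^{-2/3})$ bound of \citet{karmarkar2026} for finding a separator, and improves it polynomially when the widths decay polynomially. Their result, which also covers margin maximization, uses a stronger oracle. It reveals all $n$ individual margins and lets the algorithm choose all $n$ example weights. A gradient query offers neither. Apart from the evaluations themselves, our method never handles a vector of length $n$.

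\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
If $\Loss(\hat w)\le\ell(1)/n$, then $\ip{a_i}{\hat w}\ge1$ for all $i$, so $\Loss(\eta\hat w)\le\ell(\eta)\le e^{-\eta}$. The bounds on $k_*$ are immediate from \eqref{eq:kstar}. By Lemma~\ref{lem:search} in Appendix~\ref{app:main}, each round takes at most $CQ$ steps, and a completed round satisfies
\begin{equation}\label{eq:mono}
\Loss(w_{t+1})\le\Loss(z_t)\le\Loss(w_t).
\end{equation}
Suppose that rounds $0,\dots,N-1$ are completed without stopping, and put $\lambda:=\ln(e/\gamma)$. It remains to show $N\le Ck_*\lambda^{7/3}$.

By Lemma~\ref{lem:cut}, $N\le17/\gamma^2$. The same lemma shows that if $g_0,\dots,g_{N-1}$ all lie within distance $\rho$ of a subspace $E$, then
\begin{equation}\label{eq:cut}
N\le17\big(1+\rho^2/\gamma^2+2\lambda\dim E\big).
\end{equation}
We construct a good subspace in three stages. Let $J:=\lceil\log_2(17/\gamma^2)\rceil\le C\lambda$, so that every $t<N$ has at most $J$ binary digits.

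\emph{The weights move little.} Let $u_t\in\R^n$ be the entrywise square root of $p(z_t)$, and let $\Delta_t:=u_t-u_{\pi(t)}$. Put $\delta_j:=\ln(\Loss(w_j)/\Loss(w_{j+1}))\ge0$. The method has not stopped and $\ell(0)/\ell(1)\le e$, so $\sum_{j<N}\delta_j\le\ln(en)$. Lemma~\ref{lem:hell}, applied to $z_t$ and $z_{\pi(t)}$, together with \eqref{eq:mono}, gives
\[
\|\Delta_t\|^2\le\frac{576B}{\ln(en)}\,\ln\frac{\Loss(z_{\pi(t)})}{\Loss(w_{t+1})}
\le\frac{576B}{\ln(en)}\sum_{j=\pi(t)}^{t}\delta_j .
\]
Among the $t$ that share the same lowest nonzero binary digit, the intervals $[\pi(t),t]$ are disjoint. Therefore
\begin{equation}\label{eq:V}
V:=\sum_{t=1}^{N-1}\|\Delta_t\|^2\le576JB .
\end{equation}

\emph{One vector of small mass dominates all the weights.} Let $\nu_i:=\max_{t<N}p_i(z_t)$. We use the Rademacher--Menshov chaining argument. The chain $t,\pi(t),\pi(\pi(t)),\dots$ reaches $0$ in at most $J$ moves, so $u_t$ is $u_0$ plus at most $J$ distinct increments. By Cauchy--Schwarz, $\nu_i\le(J+1)(u_{0,i}^2+\sum_{t=1}^{N-1}\Delta_{t,i}^2)$. Summing over $i$ gives
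\begin{equation}\label{eq:nu}
\sum_{i=1}^n\nu_i\le(J+1)(1+V).
\end{equation}

\emph{The gradients lie near a subspace.} Fix $k\ge1$. Let $E_1$ be a subspace attaining $\omega_k$, and let $b_i$ be the component of $a_i$ orthogonal to $E_1$. Let $E_2$ be spanned by the top $\min\{k,d\}$ eigenvectors of $M:=\sum_i\nu_ib_ib_i^\top$. Call the $k$ indices $1\le t<N$ with the largest $\|\Delta_t\|$ \emph{heavy} (all of them, if there are fewer than $k$). Let $E_3$ be spanned by $g_0$ and the vectors $g_t-g_{\pi(t)}$ for heavy $t$. Then $E:=E_1+E_2+E_3$ has dimension at most $3k+1$.

For any unit vector $\xi\perp E$,
\[
\sum_i\nu_i\ip{a_i}{\xi}^2=\xi^\top M\xi\le\frac{\tr M}{k}\le\frac{\omega_k^2}{k}\sum_i\nu_i .
\]
If $t$ is not heavy, then $\|\Delta_t\|^2\le V/k$. Since $|p_i(z_t)-p_i(z_{\pi(t)})|\le2\sqrt{\nu_i}\,|\Delta_{t,i}|$, Cauchy--Schwarz and \eqref{eq:nu} give
\[
|\ip{g_t-g_{\pi(t)}}{\xi}|
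\le2\|\Delta_t\|\Big(\sum_i\nu_i\ip{a_i}{\xi}^2\Big)^{1/2}
\le\frac{2\omega_k}{k}\sqrt{V(J+1)(1+V)} .
\]
For heavy $t$ the left side is zero, and $\ip{g_0}{\xi}=0$. Summing along the chain of $t$ and using \eqref{eq:V}, we obtain
\begin{equation}\label{eq:width}
\dist(g_t,E)\le C\lambda^{5/2}\,\frac{B\,\omega_k}{k}\qquad\text{for all }t<N .
\end{equation}

To finish, suppose first that $k_*\le B$. Then $\omega_{k_*}^2\le\gamma^2k_*$. Each $g_t$ is a convex combination of the $a_i$, so it lies within $\omega_{k_*}$ of the subspace attaining that width. Hence \eqref{eq:cut} gives $N\le Ck_*\lambda$.

Suppose instead that $k_*>B$. Then $B^2\omega_{k_*}^2\le\gamma^2k_*^3$. Take $k=\lceil k_*\lambda^{4/3}\rceil$, so that $\omega_k\le\omega_{k_*}$. Now \eqref{eq:cut} and \eqref{eq:width} give
\[
N\le C\Big(\frac{\lambda^5k_*^3}{k^2}+\lambda k\Big)\le Ck_*\lambda^{7/3}.\qedhere
\]
\end{proof}

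\section{Minimax Lower Bounds for First-Order Methods}

A point with risk below $\ell(0)/n$ is a \emph{separator}, meaning that $\min_i\ip{a_i}{w}>0$. A lower bound for finding a separator is thus a lower bound on the burn-in. We use the class of methods of \citet{zhang2025}, started at the origin.

\begin{definition}[First-order batch methods]
Fix any function $\ell':\R\to\R$, and write $\nabla\Loss(w)=\frac1n\sum_i\ell'(a_i^\top w)a_i$. A first-order batch method produces points $w_0=0,w_1,w_2,\dots$ with
\[
w_t\in\Lin\{\nabla\Loss(w_0),\dots,\nabla\Loss(w_{t-1})\},
\]
where $\Lin$ denotes the linear span.
\end{definition}

The points evaluated by the method of Section~\ref{sec:method}, followed by $\eta\hat w$, form such a sequence.

\begin{theorem}[A lower bound for every sequence of widths]\label{thm:lower}
Fix $n$, $d$ and $0<\gamma\le1$. Let $1\ge\bar\omega_1\ge\bar\omega_2\ge\cdots$ vanish from index $\min\{n,d\}$ on. Define $\bar k$ by \eqref{eq:kstar}, with $\bar\omega$ in place of $\omega$ and with $B=\ln(en)$. Suppose that
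\[
k:=\Big\lfloor\frac{\bar k-1}{36\ln(e/\gamma)}\Big\rfloor\ge1 .
\]
Then there is a dataset of $n$ examples in $\R^d$, satisfying Assumption~\ref{as:data} and $\omega_j\le\bar\omega_j$ for all $j\ge1$, on which no first-order batch method finds a separator in fewer than $k$ steps.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The dataset interpolates between the two chain constructions of \citet{zhang2025}.

\paragraph{Minimax optimality.}
For the exponential loss, every dataset with $\omega\le\bar\omega$ has $k_*\le\bar k$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore identify the minimax step complexity over these datasets as $\bar k$, up to factors polylogarithmic in $1/\gamma$ and $\ln n$. With no restriction on the widths,
\[
\bar k=\min\big\{n,\ d,\ \lceil(\ln(en)/\gamma)^{2/3}\rceil,\ \lceil1/\gamma^2\rceil\big\}.
\]
For the logistic loss, \eqref{eq:kstar} gives $k_*\le\lceil\bar k\ln^{2/3}(en)\rceil$. The same conclusion then holds up to factors polylogarithmic in $1/\gamma$ and $n$.

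\section{Extensions}

We now return to \eqref{eq:gd}, where only a positive scalar stepsize may be chosen. Finding a separator no longer suffices, because GD cannot rescale its iterate.

Let $\varrho:=1+\sqrt2$. The silver schedules are defined by $\mathcal S_0:=()$ and $\mathcal S_{k+1}:=(\mathcal S_k,\,1+\varrho^{k-1},\,\mathcal S_k)$. The schedule $\mathcal S_k$ has $2^k-1$ entries, and they sum to $\varrho^k-1$. Put
\[
T_0:=\big(\ln(en)/\gamma^4\big)^{1/(1+\log_2\varrho)}\le\ln^{0.441}(en)/\gamma^{1.761},
\]
and choose $k\ge1$ with $T_0<2^k\le2T_0$. Given $\eta>0$, run \eqref{eq:gd} from $w_0=0$ in three phases.
\begin{enumerate}[leftmargin=*]
\item For $t<K:=2^k-1$, use $\eta_t=h_t/\Loss(w_t)$, where $(h_0,\dots,h_{K-1})=\mathcal S_k$.
\item Take one large step, $\eta_K=R/\Loss(w_K)$, where $R:=2(\eta+\|w_K\|)/\gamma^2$.
\item Use $\eta_t=R\gamma^2/(2\|\nabla\Loss(w_t)\|)$ until $\Loss(w_t)\le e^{-\eta}$.
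\end{enumerate}

\begin{theorem}[GD with a burn-in below $1/\gamma^2$]\label{thm:gd}
Let $\ell=\lexp$ and let Assumption~\ref{as:data} hold. For every $\eta>0$, this run of GD ends at a time $T\le36T_0$ with $\Loss(w_T)\le\exp(-\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:gd}. The bound is $o(1/\gamma^2)$ as $\gamma\to0$ whenever $\ln n\le\gamma^{-0.54}$. Some restriction on $n$ is necessary, by the lower bound of \citet{zhang2025}.

The first phase serves to align the \emph{gradient} with the maximum-margin direction. The large step then lands near the cone of separators, and the last phase has only a short distance to cover.

\section{Conclusion}

Evaluations of the risk and its gradient suffice to reach an arbitrarily small risk in $\tO(\gamma^{-2/3})$ steps, and in fewer when the widths of the data decay. These rates are optimal among first-order batch methods up to logarithmic factors. Our bounds count evaluations and assume that the convex program in each round is solved exactly; we make no claim about total running time. Removing the logarithmic factors remains open. So does the best burn-in for GD with scalar stepsizes, since Theorem~\ref{thm:gd} covers only the exponential loss and has no matching lower bound.

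\appendix

\section{Missing Parts in the Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\Phi_t:=\Phi(v_t,\Sigma_t)$. We have $\Phi(v,\Sigma)\ge\|v\|^2$, and $(w^*/\gamma,I)$ is always feasible. Hence
\begin{equation}\label{eq:phi}
\Phi_0=0,\qquad\|v_t\|^2\le\Phi_t\le1/\gamma^2 .
\end{equation}

\begin{lemma}[Number of rounds]\label{lem:cut}
If $N$ rounds are completed, then $N\le17/\gamma^2$. If moreover $\dist(g_t,E)\le\rho$ for a subspace $E$ and all $t<N$, then
\[
N\le17\big(1+\rho^2/\gamma^2+2\ln(1/\gamma)\dim E\big).
\]
\end{lemma}

\begin{proof}
We first show that $\Phi_{t+1}-\Phi_t\ge1/17$. Let $(v,\Sigma)$ and $(v',\Sigma')$ be the minimizers for rounds $t$ and $t+1$. Both are feasible for round $t$. By simultaneous diagonalization, $\Sigma=FF^\top$ and $\Sigma'=FD^2F^\top$, with $F$ invertible and $D$ diagonal and positive. Put $\bar v:=(v+v')/2$, $\delta:=(v'-v)/2$, $P:=FDF^\top$, and
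\[
\Sigma^{(1)}:=F\Big(\frac{I+D}2\Big)^2F^\top,\qquad\Sigma^{(2)}:=P+\delta\delta^\top .
\]
The pair $(\bar v,\Sigma^{(1)})$ is feasible for round $t$ by the triangle inequality. So is $(\bar v,\Sigma^{(2)})$: for $j<t$ we have $\ip{g_j}{\bar v}\ge0$ and
\[
g_j^\top Pg_j\le\|g_j\|_\Sigma\|g_j\|_{\Sigma'}\le\ip{g_j}{v}\ip{g_j}{v'}=\ip{g_j}{\bar v}^2-\ip{g_j}{\delta}^2 .
\]
Both $((I+D)/2)^2$ and $D$ are at most $(I+D^2)/2$. Also $\|\bar v\|^2+\|\delta\|^2=(\|v\|^2+\|v'\|^2)/2$ and $\ln\det P=(\ln\det\Sigma+\ln\det\Sigma')/2$. For $r=1,2$ it follows that
\[
\Phi_t\le\Phi(\bar v,\Sigma^{(r)})\le\frac{\Phi_t+\Phi_{t+1}}2-\ln\frac{\det\Sigma^{(r)}}{\det P}.
\]
Evaluating the two determinant ratios gives
\[
\frac{\Phi_{t+1}-\Phi_t}2\ge\max\Big\{\sum_{j=1}^d\ln\frac{(1+D_{jj})^2}{4D_{jj}},\ \ln(1+\delta^\top P^{-1}\delta)\Big\}.
\]
Each term of the sum is nonnegative. If some $D_{jj}\le1/2$, the sum is at least $\ln(9/8)$.

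Otherwise $D\succeq I/2$. Put $\sigma:=\|g_t\|_{\Sigma'}>0$. Then $\|g_t\|_\Sigma\le2\sigma$ and $g_t^\top Pg_t\le2\sigma^2$. The stepsize of round $t$ is not short, so $\ip{g_t}{v}\le\sigma/2$, whereas $\ip{g_t}{v'}\ge\sigma$. Thus $\ip{g_t}{\delta}\ge\sigma/4$, and
\[
\delta^\top P^{-1}\delta\ge\frac{\ip{g_t}{\delta}^2}{g_t^\top Pg_t}\ge\frac1{32}.
\]
In either case $\Phi_{t+1}-\Phi_t\ge2\ln(33/32)\ge1/17$. So $N\le17\Phi_N$, and \eqref{eq:phi} gives the first claim.

For the second, let $\Pi$ be the orthogonal projection onto $E$. Take $\Sigma=\gamma^2\Pi+(I-\Pi)$ and $v=(1+\rho^2/\gamma^2)^{1/2}w^*$. By \eqref{eq:g}, $\|g_t\|_\Sigma\le(\gamma^2+\rho^2)^{1/2}\le\ip{g_t}{v}$ for all $t<N$. Hence $\Phi_N\le\Phi(v,\Sigma)\le1+\rho^2/\gamma^2+2\ln(1/\gamma)\dim E$.
\end{proof}

\begin{lemma}[Cost of a round]\label{lem:search}
Each round takes at most $CQ$ steps, and each completed round satisfies \eqref{eq:mono}.
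\end{lemma}

\begin{proof}
The accepted stepsize $s$ is not long. So either $s=0$, or the convex function $s\mapsto\Loss(w_t+sv_t)$ has nonpositive derivative at $s$. Thus $\Loss(z_t)\le\Loss(w_t)$, and \eqref{eq:mono} follows from the choice of $w_{t+1}$. In particular $\Loss(w_t)\le\ell(0)$.

Next we bound $\Sigma_t$ from below. Let $S=\Sigma_t^{1/2}$, and let $\xi$ be a unit eigenvector of $S$ with eigenvalue $\sigma\le1$. By \eqref{eq:g}, the pair $(v_t+\epsilon w^*,(S+\epsilon\gamma\xi\xi^\top)^2)$ is feasible for every $\epsilon\ge0$. The derivative of $\Phi$ at $\epsilon=0$ is therefore nonnegative:
\[
\ip{v_t}{w^*}+\gamma(\sigma-1/\sigma)\ge0 .
\]
By \eqref{eq:phi}, $1/\sigma\le1+1/\gamma^2$. So $S\succeq(\gamma^2/2)I$. Put $\psi(s):=\ip{g(w_t+sv_t)}{v_t}$. Since $\|g(\cdot)\|\ge\gamma$, every short $s$ has $\psi(s)>\gamma^3/8$.

Now let $s$ be a short trial at which the method does not stop. For $\lexp$, the function $\ln\Loss(w_t+sv_t)$ is convex with derivative $-\psi(s)$, and it has dropped by at most $\ln(en)$. Hence $s\le8\ln(en)/\gamma^3$. For $\llog$, we have $|\ell'|=1-e^{-\ell}$, so at the trial point
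\[
nG\ge1-e^{-n\Loss}\ge1-e^{-\ell(1)}>1/4 .
\]
The convex function $\Loss(w_t+sv_t)$ has derivative $-G\psi(s)$ and has dropped by at most $1$. Hence $s\le32n/\gamma^3$. In both cases the doubling takes at most $CQ$ steps.

Finally, $-\psi'(s)$ is the covariance under $p(w_t+sv_t)$ of $\ip{a_i}{v_t}$ and $\beta_i\ip{a_i}{v_t}$, where $\beta_i\in[0,1]$ is the value of $\ell''/|\ell'|$ at example $i$. So $|\psi'|\le\|v_t\|^2\le1/\gamma^2$. A short stepsize and a long one are therefore at least $\gamma^5/8$ apart, and the bisection also ends within $CQ$ steps. The averaging part takes two more.
\end{proof}

\begin{lemma}[Weights change only with progress]\label{lem:hell}
Suppose that $\Loss(z)\le\Loss(z')$ and $\Loss(z')\ge\ell(1)/n$. Let $m$ be the least of $\Loss(z)$, $\Loss(\frac{z+z'}2)$ and $\Loss((1-\theta)z)$. Then
\[
\big\|\sqrt{p(z)}-\sqrt{p(z')}\big\|^2\le\frac{576B}{\ln(en)}\,\ln\frac{\Loss(z')}{m}.
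\]
\end{lemma}

\begin{proof}
Let $H$ be the left side, and put $L:=\Loss(z')$ and $r:=\ln(L/m)\ge1-m/L$. For $\lexp$, direct calculation gives
\[
H=2-\frac{2\Loss(\frac{z+z'}2)}{\sqrt{\Loss(z)\Loss(z')}}\le2\Big(1-\frac mL\Big)\le2r .
\]

For $\llog$, we must show $H\le96r/\theta$. Since $H\le2$, we may assume $r<\theta/4$. For real $s,s'$, put $q=|\ell'(s)|$, $q'=|\ell'(s')|$ and $\Gamma=\ell(s)+\ell(s')-2\ell(\frac{s+s'}2)$. Then
\[
\sqrt{qq'}+\sqrt{(1-q)(1-q')}=e^{-\Gamma/2},
\quad\text{so}\quad
(\sqrt q-\sqrt{q'})^2\le2-2e^{-\Gamma/2}\le\Gamma .
\]
Average this over the examples, and use $\big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\big\|\le\frac{2\|u-u'\|}{\|u\|}$ to normalize. We get
\begin{equation}\label{eq:H}
H\le\frac{4\big(\Loss(z)+\Loss(z')-2\Loss(\frac{z+z'}2)\big)}{G(z)}\le\frac{8rL}{G(z)} .
\end{equation}

To bound $G(z)$ from below, we use
\begin{equation}\label{eq:shrink}
\ell((1-\theta)s)\le(1-\theta)\ell(s)+6|\ell'(s)|+e^{1-1/\theta}\qquad(s\in\R).
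\end{equation}
For $s\le0$, the left side is at most $(1-\theta)|s|+\ln2$, while $|s|\le\ell(s)$ and $|\ell'(s)|\ge1/2$. For $0<s\le1/\theta$, it is at most $e\cdot e^{-s}\le6|\ell'(s)|$. For $s>1/\theta$, it is at most $e^{1-1/\theta}$. This proves \eqref{eq:shrink}.

By the choice of $\theta$, we have $e^{1-1/\theta}/\theta\le6/(en)^5\le\ell(1)/(4n)\le L/4$. Averaging \eqref{eq:shrink} over the examples therefore gives
\[
(1-\theta/4)L\le m\le\Loss((1-\theta)z)\le(1-\theta)L+6G(z)+\theta L/4 .
\]
So $G(z)\ge\theta L/12$, and \eqref{eq:H} yields $H\le96r/\theta$.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

\begin{proof}
Let $b=\sqrt{1-\gamma^2}$ and $a_\pm=(\gamma,\pm b)$, with all labels equal to $1$. For both losses, $w_1$ is $\eta$ times the mean of the examples. It suffices to show that the limits of $w_t/\eta$ and $\overline w_t/\eta$ each have a negative inner product with some example.

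(a) Take three copies of $a_+$ and two of $a_-$. The update is $w_{t+1}=w_t+\eta g(w_t)$. Suppose that $w_t/\eta\to(\gamma t,b\mu_t)$ with $\mu_t\ne0$. Then $g(w_t)$ tends to $a_-$ if $\mu_t>0$, and to $a_+$ if $\mu_t<0$. By induction, $\mu_t=1/5$ for odd $t$ and $\mu_t=-4/5$ for even $t\ge2$.

With $\mu_0=0$, the average of $\mu_0,\dots,\mu_t$ is $-\frac{3j}{5(2j+1)}$ for $t=2j$, and $\frac{1-3j}{10(j+1)}$ for $t=2j+1$. For $t\ge1$ its absolute value is at least $1/10$. So both limits have an inner product with $a_+$ or $a_-$ that is at most $\gamma^2t-b^2/10\le\frac1{14}-\frac3{40}<0$.

(b) Take $n-1$ copies of $a_+$ and one of $a_-$. Here $\ip{a_+}{a_-}=-1/2$. We claim that
\[
w_t/\eta\to\big((n-1)a_++ta_-\big)/n\qquad\text{for }1\le t<(n-1)/2 .
\]
This holds for $t=1$. In the stated range, the limit has a positive inner product with $a_+$ and a negative one with $a_-$. So if the claim holds at $t$, then $\Loss(w_t)\to\infty$, $\eta_t/\eta=1/(1-e^{-\Loss(w_t)})\to1$, and $-\nabla\Loss(w_t)\to a_-/n$. This gives the claim at $t+1$. All these limits have a negative inner product with $a_-$, and so does the limit of $\overline w_t/\eta$.
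\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $m:=\bar k-1$, $r:=\bar\omega_m$ and $\lambda:=\ln(e/\gamma)$. By the minimality of $\bar k$,
\begin{equation}\label{eq:m}
r\min\{1,B/m\}>\gamma\sqrt m .
\end{equation}
In particular, $k\le m<\min\{n,d,1/\gamma^2\}$.

Let $b:=\min\{k,\lfloor\log_2(2n/k)\rfloor\}\ge1$ and $h:=\lceil k/b\rceil\le2k/b$. For $1\le j\le k$ put $n_j:=2^{\lfloor(k-j)/h\rfloor}$, and put $n_{k+1}:=0$. Then $\sum_jn_j\le k2^{b-1}\le n$. The dataset has all labels equal to $1$, and consists of $n_j$ copies of
\[
c_j:=\frac r{\sqrt2}\Big(e_j-\frac{n_{j+1}}{n_j}e_{j+1}\Big),\qquad j=1,\dots,k,
\]
padded to size $n$ with copies of $re_1/\sqrt2$. Here $e_1,\dots,e_d$ is the standard basis. The examples have norm at most $r$ and span $k\le m$ dimensions, so $\omega_j\le\bar\omega_j$ for all $j$.

To check the margin, let $u=\sum_{j\le k}u_je_j$ with $u_j:=\sum_{l\ge j}n_l/n_j$. Each power of two occurs at most $h$ times among the $n_l$, so $1\le u_j\le2h$. Moreover $\ip{c_j}{u}=r/\sqrt2$ for all $j$. The margin is therefore at least $r/(2\sqrt2\,h\sqrt k)\ge rb/(6k^{3/2})$.

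We have $B\le(1+\ln k)\ln(en/k)\le4\lambda\lfloor\log_2(2n/k)\rfloor$. Together with $36\lambda k\le m$ and \eqref{eq:m}, this gives
\[
\frac{rb}{6k^{3/2}}\ge\frac r{6\sqrt k}\min\Big\{1,\frac B{4\lambda k}\Big\}\ge\frac r{\sqrt m}\min\Big\{1,\frac Bm\Big\}>\gamma .
\]

Finally, let $w\in\Lin\{e_1,\dots,e_t\}$ with $0\le t<k$. Then $\ip{c_j}{w}=0$ for $j>t$. The copies of these $c_j$ contribute to $\nabla\Loss(w)$ a multiple of
\[
\sum_{j>t}n_jc_j=\frac r{\sqrt2}\,n_{t+1}e_{t+1},
\]
and all other examples lie in $\Lin\{e_1,\dots,e_{t+1}\}$. By induction, $w_t\in\Lin\{e_1,\dots,e_t\}$ for $t\le k$. Thus $\ip{c_k}{w_t}=0$ whenever $t<k$.
\end{proof}

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

We use two known tools and prove them for completeness. The first is the finite termination of normalized subgradient steps \citep{shor1985}.

\begin{lemma}\label{lem:ngd}
For either loss, let $s,\eta>0$ and suppose that $\min_i\ip{a_i}{u}\ge s+\eta$. Started from $w$, GD with $\eta_t=s/\|\nabla\Loss(w_t)\|$ reaches risk at most $e^{-\eta}$ within $\|w-u\|^2/s^2$ steps. In particular, from $w=0$ with $s=\eta$, it takes at most $4/\gamma^2$ steps.
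\end{lemma}

\begin{proof}
Suppose that $\Loss(w_t)>e^{-\eta}$, and let $\xi:=\nabla\Loss(w_t)/\|\nabla\Loss(w_t)\|$. Since $\Loss(u+s\xi)\le e^{-\eta}$, convexity gives $\ip{\xi}{w_t-u}>s$. Hence $\|w_{t+1}-u\|^2<\|w_t-u\|^2-s^2$. For the last claim, take $u=2\eta w^*/\gamma$.
\end{proof}

The second is the composition inequality for silver stepsizes \citep{zhangjiang2024,grimmer2024}, in a form that needs no minimizer. For a convex, $1$-smooth function $f$, define
\[
w^+:=w-\nabla f(w),\qquad
\Lambda_w(u):=2f(w)+2\ip{\nabla f(w)}{u-w}+\|\nabla f(w)\|^2 .
\]
The standard inequality $f(z)\ge f(w)+\ip{\nabla f(w)}{z-w}+\frac12\|\nabla f(z)-\nabla f(w)\|^2$ then reads
\begin{equation}\label{eq:coco}
\Lambda_w(z^+)\le2f(z)-\|\nabla f(z)\|^2\qquad\text{for all }w,z.
\end{equation}

\begin{lemma}\label{lem:silver}
Let $w_0,\dots,w_K$ be the GD iterates on $f$ with stepsizes $(h_t)=\mathcal S_k$, from any starting point, and let $\tau=\varrho^k-1$. For every $u$,
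\begin{equation}\label{eq:silver}
\sum_{t<K}h_t\Lambda_{w_t}(u)\ge2\tau f(w_K)+\|w_K-u\|^2-\|w_0-u\|^2+\tau(\tau+1)\|\nabla f(w_K)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume the claim for $k$, and put $\beta:=\varrho^{k-1}$ and $m:=1+\beta$, so that $\tau+1=\varrho\beta$. In a run of $\mathcal S_{k+1}$, let $a$ be the point after the first copy of $\mathcal S_k$, let $b$ be the next point, and let $c$ be the last. Write $g_a=\nabla f(a)$ and $g_c=\nabla f(c)$, so that $b=a-mg_a$. The middle step satisfies
\[
m\Lambda_a(u)=2mf(a)+\|b-u\|^2-\|a-u\|^2-m(m-1)\|g_a\|^2 .
\]
Add this to \eqref{eq:silver} for the two copies of $\mathcal S_k$, and compare with the claim for $k+1$, whose stepsizes sum to $2\tau+m$. After dividing by $\tau+m$, it remains to show
\begin{equation}\label{eq:goal}
X+\sqrt2\beta\|g_a\|^2\ge\big((3\varrho+1)\beta-1\big)\|g_c\|^2,
\qquad X:=2f(a)-2f(c)-\|g_a\|^2 .
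\end{equation}

Let $y:=b-c^+$. Apply \eqref{eq:silver} to the second copy with $u=a^+$ and with $u=c^+$, bounding its left side by \eqref{eq:coco}:
\[
\tau X\ge\|c-a^+\|^2-\beta^2\|g_a\|^2+\tau(\tau+1)\|g_c\|^2,
\qquad
\|y\|^2\ge(\tau+1)^2\|g_c\|^2 .
\]
Apply \eqref{eq:coco} with $(w,z)=(c,a)$ and with $(w,z)=(a,c)$:
\[
X\ge-2\ip{g_c}{c-a^+}+\|g_c\|^2,
\qquad
2\ip{g_a}{y}\ge X-2\beta\|g_a\|^2+\|g_c\|^2 .
\]
Add the two inequalities on the left, using $c^+-a^+=-y-\beta g_a$. Then substitute the two on the right:
\begin{align*}
(\tau+1)X&\ge\|y\|^2+2\beta\ip{g_a}{y}+\tau(\tau+1)\|g_c\|^2\\
&\ge\beta X-2\beta^2\|g_a\|^2+\big((\tau+1)(2\tau+1)+\beta\big)\|g_c\|^2 .
\end{align*}
Since $\tau+1-\beta=\sqrt2\beta$ and $\sqrt2\varrho^2=3\varrho+1$, this rearranges to \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $g^*$ be the point of least norm in the convex hull of the $a_i$, and put $\gamma_*:=\|g^*\|\in[\gamma,1]$. Every $g$ in the hull satisfies
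\begin{equation}\label{eq:proj}
\ip{g}{g^*}\ge\gamma_*^2,\qquad\text{and so}\qquad\|g-g^*\|^2\le\|g\|^2-\gamma_*^2 .
\end{equation}

The first phase is GD with stepsizes $\mathcal S_k$ on $f:=\ln(n\Loss)$. This function has gradient $-g(w)$, and its Hessian is a covariance matrix of the $a_i$. So it is convex and $1$-smooth. Also $f(0)=\ln n$ and
\[
f(w)\ge-\min_i\ip{a_i}{w}\ge-\ip{g^*}{w}\ge-\gamma_*\|w\| .
\]
Apply Lemma~\ref{lem:silver} with $u=w_0^+=g(0)$, and bound its left side by \eqref{eq:coco}. Since $\tau\ge1$ and $\|u\|\le1$,
\[
\tau^2\|g(w_K)\|^2\le2\tau\ln n+2\tau\gamma_*\big(\|w_K-u\|+1\big)-\|w_K-u\|^2
\le2\tau\ln(en)+\tau^2\gamma_*^2 .
\]
We have $\tau\ge\varrho^k/2\ge T_0^{\log_2\varrho}/2$. With \eqref{eq:proj} and the definition of $T_0$, this yields
\[
\|g(w_K)-g^*\|^2\le\frac{2\ln(en)}\tau\le4\gamma^4T_0 .
\]

The second phase gives $w_{K+1}=w_K+Rg(w_K)$. The third uses steps of length $s:=R\gamma^2/2=\eta+\|w_K\|$. By \eqref{eq:proj}, $\ip{a_i}{Rg^*}\ge2s\ge s+\eta$ for all $i$. By Lemma~\ref{lem:ngd}, the number of steps in the third phase is at most
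\[
\frac{\|w_{K+1}-Rg^*\|^2}{s^2}\le\Big(1+\frac{2\|g(w_K)-g^*\|}{\gamma^2}\Big)^2\le2+32T_0 .
\]
The first two phases take $2^k\le2T_0$ steps. Since $T_0\ge1$, the total is at most $36T_0$.
\end{proof}

\end{document}
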